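# Dimension Independent Risk Bounds for Private Learning from One Extra Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain & Thakurta (2014) showed that, in generalized linear models, *output* and *objective* perturbation with Gaussian noise have excess risk independent of the dimension $p$. In this paper we ask: *can both bounds be proved from first principles by one short argument?*

We show that they can. Objective perturbation only moves the center of the regularizer, and a leave-one-out calculation of a few lines is indifferent to where that center lies. The proof uses no generalization theorem, feature augmentation, Gaussian tail bound or union bound. It also removes the factor $\log^2 n$ from the objective perturbation bound, as Jain and Thakurta conjectured should be possible. An example shows that the resulting bounds are tight up to constants.

## 1. Introduction

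Two basic ways to make regularized empirical risk minimization (ERM) differentially private are to add noise to the minimizer and to add a random linear term to the objective (Chaudhuri et al., 2011; Kifer et al., 2012). Gaussian noise in $\mathbb{R}^p$ has length proportional to $\sqrt p$, and the early risk bounds inherited this factor. Jain & Thakurta (2014, Theorems 1 and 2) removed it for unconstrained generalized linear models (GLMs). We refer to their paper as JT.

The harder of the two results concerns objective perturbation. JT transfer the noise from the regularizer to the loss, and then encode it as an additional feature. This gives a constrained problem in $\mathbb{R}^{p+1}$, to which they apply a generalization theorem of Shalev-Shwartz et al. (2009). The new features have random norms, and controlling the largest of them costs a factor $\log^2 n$.

We leave the noise in the regularizer. Adding one sample to the training set moves the minimizer by a small amount, and the bound on this movement is the same for every value of the noise. The noise is therefore needed only at the end, through the variance of a single inner product.

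**Contributions:**

1. We derive both dimension independent theorems of JT from one lemma, which we prove in full (Section 4). The bounds have explicit constants, hold for every regularization and noise level, and need no differentiability.
2. We obtain the same bound for the two algorithms. This removes the additional factors $\log^2 n$ and $LR_2$ from JT's Theorem 2.
3. We show that the bounds are tight for JT's parameter choices (Section 5). This part is not used in the proof of the upper bounds.

## 2. Related Works

The closest work is JT, from which we keep two ideas. One is that a GLM sees the noise only through a one-dimensional projection. The other is to complete the square in the perturbed objective; the shifted comparison point that we use is implicit in their change of variables.

Our lemma is an instance of the classical leave-one-out analysis of regularized ERM (Bousquet & Elisseeff, 2002; Zhang, 2003). A replace-one version appears in Shalev-Shwartz & Ben-David (2014, Chapter 13). We claim no novelty for this technique, and for output perturbation our proof only condenses known steps. What is new is that the same calculation, with an arbitrary center, replaces JT's reduction for objective perturbation.

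Bassily et al. (2019) already used stability to analyze objective perturbation. Their risk bound depends on $p$, as does the recent bound of Watkins & Arora (2026) for gradient descent on the perturbed objective. Song et al. (2021) obtained rank-dependent bounds for noisy gradient descent. Arora et al. (2022) attained the optimal dimension independent rate, up to logarithms, by output perturbation and by random projection. For objective perturbation itself, JT's is the only earlier proof of a dimension independent population risk bound that we know.

## 3. Background and Problem Formulation

**Risk minimization:** The data set $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $Dist$ on $\mathbb{R}^p\times\mathbb{R}$. Write
$$f_i(\theta)=\ell(\langle\theta,x_i\rangle;y_i),\qquad F(\theta)=\mathbb{E}_{(x,y)\sim Dist}\,\ell(\langle\theta,x\rangle;y).$$
We assume that $F$ is finite and has a minimizer $\theta^*\in\mathbb{R}^p$. The *excess risk* of $\theta$ is $F(\theta)-F(\theta^*)$, which is nonnegative.

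**Assumptions and notation:** All norms are Euclidean. The loss $\ell$ is convex and $L$-Lipschitz in its first argument, and $\|x\|\le R_2$. Thus each $f_i$ is convex and $G$-Lipschitz, where $G=LR_2$. For $\lambda>0$ and a *center* $c\in\mathbb{R}^p$, define
$$J_c(\theta)=\sum_{i=1}^n f_i(\theta)+\frac\lambda2\|\theta-c\|^2,\qquad \hat\theta_c=\arg\min_{\theta\in\mathbb{R}^p}J_c(\theta).$$
Ordinary regularized ERM returns $\hat\theta_0$. Comparing $J_c(\hat\theta_c)$ with $J_c(c)$ gives $\|\hat\theta_c-c\|\le 2nG/\lambda$, so all expectations below are finite.

**Strong convexity:** If $v$ minimizes a $\lambda$-strongly convex function $H$, then
$$H(\theta)-H(v)\ge\tfrac\lambda2\|\theta-v\|^2\quad\text{for all }\theta.\tag{1}$$
Indeed, $0\le H(v+t(\theta-v))-H(v)\le t\,(H(\theta)-H(v))-\frac\lambda2t(1-t)\|\theta-v\|^2$ for $0<t<1$. Divide by $t$ and let $t\to0$.

**Noise and privacy parameters:** Both algorithms draw $b\sim\mathcal N(0,\sigma^2\mathbb{I}_p)$ independently of $\mathcal D$. For $(\epsilon,\delta)$-differential privacy, JT take $\sigma$ to be a constant multiple of $G\kappa$, where
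$$\kappa=\frac{\sqrt{\log(1/\delta)+\epsilon}}{\epsilon}.$$
Their two theorems, like ours, are statements about risk only. For the privacy analysis see Kifer et al. (2012) and Redberg et al. (2023). Since we allow all $\sigma$ and $\lambda$, any calibration can be substituted into our bounds.

## 4. Dimension Independent Risk Bounds by Leaving One Out

We use two estimates. The first says that a Gaussian shift changes the risk very little. For fixed $\theta$,
$$\mathbb{E}_b\,F(\theta\pm b/\lambda)-F(\theta)\le\frac L\lambda\,\mathbb{E}_x\mathbb{E}_b|\langle b,x\rangle|\le\frac{G\sigma}{\lambda},\tag{2}$$
because $\mathbb{E}_b\langle b,x\rangle^2=\sigma^2\|x\|^2$. The second says that ERM centered at $c$ competes with $\theta^*+c$, however long $c$ is.

**Lemma 1.** *For every fixed $c\in\mathbb{R}^p$,*
$$\mathbb{E}_{\mathcal D}\,F(\hat\theta_c)\le F(\theta^*+c)+\frac{G^2}{\lambda}+\frac{\lambda\|\theta^*\|^2}{2(n+1)}.$$

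*Proof.* Draw one more independent sample, with loss $f_0$, and let $w$ minimize $J_c+f_0$. Apply (1) to $J_c$ at $w$ and to $J_c+f_0$ at $\hat\theta_c$, and add. The terms in $J_c$ cancel, so
$$\lambda\|\hat\theta_c-w\|^2\le f_0(\hat\theta_c)-f_0(w)\le G\|\hat\theta_c-w\|.$$
Hence $\|\hat\theta_c-w\|\le G/\lambda$, and the middle term is at most $G^2/\lambda$. As $f_0$ is independent of $\hat\theta_c$,
$$\mathbb{E}F(\hat\theta_c)=\mathbb{E}f_0(\hat\theta_c)\le\mathbb{E}f_0(w)+G^2/\lambda.$$
The point $w$ is a symmetric function of all $n+1$ samples, so $\mathbb{E}f_i(w)$ is the same for $i=0,\dots,n$. Since the regularizer is nonnegative and $w$ is the minimizer,
$$(n+1)\,\mathbb{E}f_0(w)\le\mathbb{E}(J_c+f_0)(w)\le\mathbb{E}(J_c+f_0)(\theta^*+c)=(n+1)F(\theta^*+c)+\tfrac\lambda2\|\theta^*\|^2.$$
Divide by $n+1$ and substitute into the previous display. □

For both algorithms the expected excess risk will be at most
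$$\Delta=\frac{G\sigma}{\lambda}+\frac{G^2}{\lambda}+\frac{\lambda\|\theta^*\|^2}{2(n+1)}.$$
Let $B$ be any positive number with $B\ge\|\theta^*\|$. Then
$$\lambda=\frac{G\sqrt n}{B}\quad\text{gives}\quad\Delta\le\Big(\frac32+\frac\sigma G\Big)\frac{GB}{\sqrt n}.\tag{3}$$

### 4.1. Output Perturbation

This algorithm shifts the minimizer:
$$\textbf{Output Perturbation:}\quad\theta_{priv}=\hat\theta_0+b/\lambda.$$
JT's noise level corresponds to $\sigma=4G\kappa$. With $B=\|\theta^*\|$, their Theorem 1 bounds the excess risk by $O(\kappa G\|\theta^*\|/\sqrt n)$ with probability $2/3$.

**Theorem 1.** *For all $\lambda,\sigma>0$, output perturbation has expected excess risk at most $\Delta$. In particular, if $\lambda=G\sqrt n/B$ and $\sigma=4G\kappa$, then with probability at least $3/4$ over $\mathcal D$ and $b$,*
$$F(\theta_{priv})-F(\theta^*)\le(6+16\kappa)\frac{LR_2B}{\sqrt n}.$$

*Proof.* Apply (2) conditionally on $\mathcal D$, with $\theta=\hat\theta_0$, and then Lemma 1 with $c=0$. This gives the first claim. By Markov's inequality the excess risk is at most $4\Delta$ with probability at least $3/4$, and (3) gives the second. □

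### 4.2. Objective Perturbation

This algorithm adds a linear term before minimizing:
$$\textbf{Objective Perturbation:}\quad\theta_{priv}=\arg\min_{\theta\in\mathbb{R}^p}\ \frac1n\sum_{i=1}^nf_i(\theta)+\frac{\lambda\|\theta\|^2}{2n}+\frac{\langle b,\theta\rangle}{n}.$$
With $\sigma=2G\kappa$, JT's Theorem 2 bounds the excess risk by $O(\kappa G^2\|\theta^*\|\log^2n/\sqrt n)$ with probability $7/10$. Their statement takes $B=\sqrt{\|\theta^*\|^2+1}$, while their proof takes $B=\|\theta^*\|$. We cover both choices.

**Theorem 2.** *For all $\lambda,\sigma>0$, objective perturbation has expected excess risk at most $\Delta$. In particular, if $\lambda=G\sqrt n/B$ and $\sigma=2G\kappa$, then with probability at least $3/4$ over $\mathcal D$ and $b$,*
$$F(\theta_{priv})-F(\theta^*)\le(6+8\kappa)\frac{LR_2B}{\sqrt n}.$$

*Proof.* Completing the square shows that $\theta_{priv}=\hat\theta_{-b/\lambda}$. Apply Lemma 1 conditionally on $b$, with $c=-b/\lambda$, and then (2) with $\theta=\theta^*$:
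$$\mathbb{E}F(\theta_{priv})\le\mathbb{E}_bF(\theta^*-b/\lambda)+\frac{G^2}\lambda+\frac{\lambda\|\theta^*\|^2}{2(n+1)}\le F(\theta^*)+\Delta.$$
Markov's inequality and (3) finish the proof as before. □

For $\epsilon=O(1)$ we have $\kappa\ge\epsilon^{-1/2}=\Omega(1)$. With $B=\|\theta^*\|$, both theorems then give excess risk
$$O\left(\frac{LR_2\|\theta^*\|\sqrt{\log(1/\delta)+\epsilon}}{\epsilon\sqrt n}\right).$$
This is JT's Theorem 1, and it is their Theorem 2 without the factor $LR_2\log^2n$.

## 5. Tightness of the Risk Bounds

JT's $O(\cdot)$ expressions leave some normalizations implicit. Both need $\kappa=\Omega(1)$ to absorb the non-private error. The second also treats $LR_2$ as $\Omega(1)$, and likewise $\|\theta^*\|$ when $B=\sqrt{\|\theta^*\|^2+1}$. Under these conventions our theorems imply theirs directly. The next result shows that nothing is lost outside these conventions either.

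**Theorem 3.** *Fix $n\ge1$, $s\ge0$ and $L,R_2,\lambda,\sigma>0$. There is a GLM as in Section 3, with a smooth loss, $p=n$ and $\|\theta^*\|=s$, on which each of the two algorithms satisfies*
$$F(\theta_{priv})-F(\theta^*)\ge\frac{G(G+\sigma)}{1600\,\lambda}$$
*with probability $1-e^{-\Omega(n)}$. The constant in the exponent is absolute.*

The proof is in Appendix A. For the parameters of Theorems 1 and 2, this lower bound is $\Omega((1+\kappa)LR_2B/\sqrt n)$, which matches both upper bounds. So once $n$ exceeds an absolute constant, every valid bound in terms of $n,L,R_2,\|\theta^*\|,B,\epsilon,\delta$ that holds with probability $2/3$ follows from ours up to a constant factor. This includes JT's expressions in every range where they are valid.

## 6. Discussion

The two proofs use the same two estimates in opposite orders. Output perturbation pays for the noise at the learned point, and objective perturbation pays for it at the comparison point. The GLM structure enters only in (2), which uses only the second moments of $b$. The absence of constraints is what makes $\theta^*+c$ an admissible comparison point.

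JT's choice of $\lambda$ does not minimize $\Delta$. Taking $\lambda=\sqrt{2nG(G+\sigma)}/B$ gives
$$\Delta\le B\sqrt{2G(G+\sigma)/n}=O\big(GB\sqrt{(1+\kappa)/n}\big).$$
Thus objective perturbation also attains the $1/\sqrt{n\epsilon}$ rate of Arora et al. (2022), up to logarithms, whenever the loss is smooth enough for it to be private at this $\lambda$.

We have not treated JT's separate results on the simplex and on online learning, which concern a different algorithm.

## A. Proof of Theorem 3

Put $a=s/\sqrt n$ and $\rho=(\sigma+G/3)/\lambda$. Let $x=R_2e_j$, where $j$ is uniform on $\{1,\dots,n\}$, and let $y$ be an independent uniform sign. Take
$$\ell(t;y)=\frac L3\Big(\sqrt{(t-R_2a)^2+R_2^2\rho^2}+2t\,\mathrm{sign}(y)\Big).$$
This loss is smooth, convex and $L$-Lipschitz in $t$, and $\ell'(t;1)\ge L/3$ for all $t$. Its risk is
$$F(\theta)=\frac G{3n}\sum_{j=1}^n\sqrt{(\theta_j-a)^2+\rho^2},$$
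so $\theta^*=(a,\dots,a)$ and $\|\theta^*\|=s$.

Let $c=b/\lambda$ for output perturbation and $c=-b/\lambda$ for objective perturbation. Call a coordinate $j$ *bad* if exactly one training point has feature $R_2e_j$, that point has label $+1$, and $c_j\le-\sigma/\lambda$. For either algorithm, the first-order condition in a bad coordinate gives, for some $t$,
$$(\theta_{priv})_j=c_j-R_2\,\ell'(t;1)/\lambda\le-\rho.$$
Since $a\ge0$, each bad coordinate contributes at least $(\sqrt2-1)G\rho/(3n)$ to the excess risk. The other coordinates contribute nonnegative amounts.

The number $Z$ of bad coordinates satisfies
$$\mathbb{E}Z=n\,(1-1/n)^{n-1}\cdot\tfrac12\cdot\Pr[\mathcal N(0,1)\le-1]>n/35.$$
The bounded differences inequality (McDiarmid, 1989) states that if $Z$ is a function of independent variables, and changing the $k$-th changes $Z$ by at most $d_k$, then $\Pr[Z\le\mathbb{E}Z-r]\le\exp(-2r^2/\sum_kd_k^2)$ for $r>0$. Here $d_k=2$ for each sample and $d_k=1$ for each coordinate of $b$. Hence $Z\ge n/70$ with probability at least $1-e^{-n/12250}$. On this event the excess risk is at least
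$$\frac{(\sqrt2-1)\,G\rho}{210}\ge\frac{G(G+\sigma)}{1600\,\lambda}.\qquad\square$$
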